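# THE PROBABILITY THAT A REDUCED HESSIAN METHOD CONVERGES ONLY 2-STEP Q-SUPERLINEARLY

Claude

*Autonomous unpublished manuscript*

Yuan and Byrd gave examples in which the two-sided reduced Hessian method takes fast and slow steps in turn. We determine how often this happens when the matrix used by the method is a smooth function of the iterate and is exact at the solution. Under a condition that holds for almost all values of the second derivatives of the constraints, the probability that a random starting point fails to give Q-superlinear convergence has a limit as the starting region shrinks to the solution. The limit is the measure of the filled Julia set of an explicit quadratic map. For nondegenerate problems with one constraint or one degree of freedom, the map reduces to $t\mapsto t^2+\kappa$, and the limit for uniformly distributed starting points is positive exactly when $-2\le\kappa\le\frac14$. Yuan's example has $\kappa=-\frac34$, and its limit for a centred square is $\frac5{12}$.

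*Key words:* Constrained Optimization, Reduced Hessian, Q-superlinear Convergence, Julia Set, Shadowing.

## 1. Introduction

We study the local behaviour of a standard method for the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth ($C^\infty$) and $1\le m<n$. Write $g=\nabla f$, $A=\nabla c^{\rm T}$ and $d=n-m$. Let $x^*$ be a solution at which $A$ has rank $m$, and let $W$ be the Hessian of the Lagrangian there. Let the columns of the smooth matrix $Z(x)$ be an orthonormal basis of the null space of $A^{\rm T}(x)$. We suppose that $M=Z^{\rm T}(x^*)WZ(x^*)$ is positive definite.

Given a smooth $d\times d$ matrix $B(x)$ with $B(x^*)=M$, the two-sided reduced Hessian method is

$$x_{k+1}=x_k+p(x_k),\qquad p=-ZB^{-1}Z^{\rm T}g-A(A^{\rm T}A)^{-1}c. \tag{1.2}$$

The usual choices are $B\equiv M$ and the reduced Hessian at $x$ with least squares multipliers. We do not treat quasi-Newton updates.

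The method is 2-step Q-superlinearly convergent (Powell [15], Nocedal and Overton [14]). Yuan [18] and Byrd [4] constructed sequences for which it is not 1-step Q-superlinear. Yuan also ran his example from 25 random points and saw fast and slow steps alternate in 11 runs, although his analysis covers only starting points on two curves. Later authors obtained 1-step results for other algorithms, which evaluate the constraints a second time (Gilbert [11], Byrd [5]) or estimate the missing cross term of $W$ (Biegler, Nocedal and Schmid [1]). The criterion of Boggs, Tolle and Wang [2] characterizes Q-superlinear convergence through the steps taken, and does not say which starting points produce such steps.

Our question is therefore the following. For which problems, and for what proportion of the starting points near $x^*$, does (1.2) fail to converge Q-superlinearly?

The answer uses two algebraic conditions on Taylor coefficients at $x^*$, called nondegeneracy and tameness. For a nondegenerate problem, every nearby starting point gives either Q-order greater than one or Yuan's alternating pattern (Section 2). For a tame problem, the alternating starting points agree with an explicit cone, up to a set of density zero at $x^*$ (Section 3). If the cross term is nonzero, both conditions hold for almost every $\nabla^2c(x^*)$, in a sense made precise in Section 4. For a nondegenerate problem with $m=1$ or $d=1$, one number $\kappa$ decides whether the cone has positive volume (Section 5). This accounts for Yuan's experiment.

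Studying an algorithm through its renormalized errors is a familiar idea; see Pronzato, Wynn and Zhigljavsky [16]. The difficulty here is to justify, for all iterations, the replacement of the double step by its quadratic Taylor term. The renormalized dynamics may be chaotic, so the neglected terms are amplified. Moreover, in several variables a map is in general not conjugate to its lowest-order part (Hubbard and Papadopol [12]; Buff, Epstein and Koch [3]). We construct a substitute for the conjugacy outside a set of small measure. The use of multiplicities to estimate volumes is borrowed from complex dynamics (Favre and Jonsson [9], Dinh and Sibony [7]).

Throughout, $|\cdot|$ is the Euclidean norm, $C$ denotes various positive constants, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. Powers of maps denote iterates.

## 2. The quadratic model

The method is unaffected by translations, orthogonal changes of variables and constant nonsingular recombinations of the constraints. So we take $x^*=0$, $A(0)=[I\;\,0]^{\rm T}$ and $Z(0)=[0\;\,I]^{\rm T}$. Put

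$$K=-M^{-1}Z^{\rm T}(0)WA(0),\qquad \Gamma=\tfrac12\nabla^2c(0). \tag{2.1}$$

We regard $\Gamma$ as a symmetric bilinear map with values in $\mathbb R^m$, and write $\Gamma[v]=\Gamma(v,v)$.

We use the coordinates $v=(y,z)=\chi(x)$, where $y=c(x)$ and $z$ consists of the last $d$ components of $x$. Then $D\chi(0)=I$. Linearization gives $p=(-y,Ky-z)+O(|v|^2)$. Since $c+A^{\rm T}p=0$, we also have $c(x+p)=\Gamma[p]+O(|v|^3)$. Hence the points $v_k=\chi(x_k)$ satisfy $v_{k+1}=\phi(v_k)$, where

$$\phi(v)=\big(q(v),\,Ky+s(v)\big)+O(|v|^3),\qquad q(v)=\Gamma[(y,z-Ky)], \tag{2.2}$$

and $s$ is a homogeneous quadratic map. Put $Q(z)=q(0,z)$ and $S(z)=s(0,z)$. Thus $S$ is the leading tangential error of a step taken from a feasible point. Applying (2.2) twice, we find

$$\phi^2(v)=H(v)+O(|v|^3),\qquad H(v)=\big(Q(Ky),\;Kq(v)+S(Ky)\big). \tag{2.3}$$

In particular, the method converges from a neighbourhood of $0$. If $K=0$ it converges Q-quadratically, so we suppose that $K\ne0$.

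Let $V$ be the range of $K$, let $r=\dim V$, and let $F:V\to V$ be the restriction of $KQ$. We call the problem *nondegenerate* if $K\neq0$ and $F$ has no zero other than $0$ in the complexification $V_{\mathbb C}$. In that case $|F(u)|\asymp|u|^2$ and $\det DF\not\equiv0$.

Define

$$\zeta(v)=Ky,\qquad \rho(v)=|v|/|\zeta(v)|,\qquad \eta(v)=|v|^2/|\zeta(v)|,$$

with $\rho=\eta=\infty$ when $\zeta=0$. Note that $|v|\le\|K\|\eta$ and $|\zeta|\le\|K\|^2\eta$.

**Lemma 2.1.** *For a nondegenerate problem there are positive constants $\eta_0$, $C_1$ and $R_0$ such that the following statements hold whenever $\eta(v)\le\eta_0$ and $v^+=\phi^2(v)$.*

(a) $|\phi(v)|\asymp|\zeta(v)|$, $\;|\zeta(v^+)|\asymp|\zeta(v)|^2$ *and* $\eta(v^+)\le\frac12\eta(v)$.

(b) $\operatorname{dist}(v^+,\{0\}\times V)\le C_1|\zeta(v^+)|$.

(c) *If $\operatorname{dist}(v,\{0\}\times V)\le C_1|\zeta(v)|$ and $\rho(v)\ge R_0$, then $|v^+|\asymp|v|^2$ and $\rho(v^+)\ge2\rho(v)$.*

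**Proof.** By (2.2), $\phi(v)=(0,\zeta)+O(\eta|\zeta|)$. Its first component is $y'=q(v)+O(|v|^3)$. A second application of (2.2) gives

$$y^+=Q(\zeta)+O(\eta|\zeta|^2),\qquad z^+=Ky'+O(|\zeta|^2).$$

Therefore $\zeta(v^+)=F(\zeta)+O(\eta|\zeta|^2)$. Since $|v^+|\le C|v|^2$, we obtain $\eta(v^+)\le C\eta^2$ and (a) for small $\eta_0$. Statement (b) follows because $Ky'\in V$.

In (c) we have $v=(0,w)+O(|v|/\rho)$ with $w\in V$. Hence $z^+=F(w)+O(|v|^2/\rho+|v|^3)$. If $R_0$ is large and $\eta_0$ is small, this gives $|v^+|\asymp|v|^2$ and $\rho(v^+)\ge C^{-1}\rho^2\ge2\rho$. ∎

We say that a sequence $x_k\to0$ *alternates* if no term is zero and

$$|x_{k+1}|\asymp|x_k|,\qquad |x_{k+2}|\asymp|x_{k+1}|^2$$

for all large $k$ of one parity.

**Theorem 2.2.** *Let the problem be nondegenerate. For every $x_0$ in a neighbourhood of $0$, either the iterates alternate, or $|x_{k+1}|=O(|x_k|^\theta)$ for some $\theta>1$ depending on $x_0$. If $\eta(v_0)\le\eta_0$, then*

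$$\text{the iterates alternate}\iff\sup_j\rho(v_{2j})<\infty\iff\rho(v_{2j})<R_0\ \text{ for all } j\ge1. \tag{2.4}$$

**Proof.** If $\eta(v_k)>\eta_0$ for all $k$, then $|\zeta(v_k)|\le|v_k|^2/\eta_0$, and (2.2) gives Q-quadratic convergence. Otherwise we renumber the iterates so that $\eta(v_0)\le\eta_0$. By Lemma 2.1(a), $\eta(v_{2j})\to0$, and the iterates alternate if $\rho(v_{2j})$ is bounded.

Suppose that $\rho(v_{2j})\ge R_0$ for some $j\ge1$. By (b) and (c), $\rho(v_{2j})\to\infty$, and $|v_{2j+2}|\asymp|v_{2j}|^2$ for large $j$. A positive null sequence with $a_{j+1}\asymp a_j^2$ satisfies $\log a_j=-\alpha2^j+O(1)$ for some $\alpha>0$, as one sees by summing the increments of $2^{-j}\log a_j$. Consequently

$$|v_{2j}|\asymp \exp(-\alpha2^j),\qquad |v_{2j+1}|\asymp|\zeta(v_{2j})|\asymp \exp(-\alpha'2^j).$$

The limits $\rho\to\infty$ and $\eta\to0$ force $\alpha<\alpha'<2\alpha$. We take $\theta=\min(\alpha'/\alpha,\,2\alpha/\alpha')$. ∎

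Let $\mathcal A$ be the set of starting points in this neighbourhood whose iterates alternate. It is exactly the set on which Q-superlinear convergence fails. Its counterpart for the quadratic map $H$ is the cone

$$\mathcal C=\{v:\ \sup_{j\ge0}\rho(H^j(v))<\infty\}. \tag{2.5}$$

Since $H$ need not have full rank anywhere, we factor it through $V\times V$. Put

$$\Pi(v)=(Ky,Kq(v)),\qquad \iota(u,w)=(Q(u),\,w+S(u)).$$

Then $H=\iota\circ\Pi$. The map $\Phi=\Pi\circ\iota$ has the form $\Phi(u,w)=(F(u),G(u,w))$, where

$$G(u,w)=K\Gamma\big[(Q(u),\,w+S(u)-F(u))\big]=F(w)+O(|u|^2|w|+|u|^4). \tag{2.6}$$

With $\sigma_\tau(u,w)=(\tau u,\tau^2w)$, we have $\Pi(\tau v)=\sigma_\tau\Pi(v)$ and $\Phi\sigma_\tau=\sigma_{\tau^2}\Phi$. Let $\omega(u,w)=|w|/|u|^2$. The real filled Julia set of $\Phi$, taken modulo scaling, is

$$\mathcal J=\{a=(u,w):\ u\ne0,\ \sup_j\omega(\Phi^j(a))<\infty\}.$$

Because $\rho(\iota(a))\asymp1+\omega(a)$, we have $\mathcal C=\Pi^{-1}(\mathcal J)$.

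## 3. The limit law

We call a nondegenerate problem *tame* if, for some integer $N\ge2$, the polynomial $\det D\Phi^N$ vanishes to order at most $2^N-2$ at every real point with $u\ne0$. Let $\mathbb B_\varepsilon$ be the ball of radius $\varepsilon$ about $0$.

**Theorem 3.1.** *Let the problem be nondegenerate, and let $\varepsilon\to0$.*

(i) *The set $(\mathcal A\setminus\mathcal C)\cap\mathbb B_\varepsilon$ has volume $o(\varepsilon^n)$.*

(ii) *If the problem is tame, then so does $(\mathcal C\setminus\mathcal A)\cap\mathbb B_\varepsilon$. Hence, for every random vector $e$ that has a density,*

$$\operatorname{Prob}\{\varepsilon e\in\mathcal A\}\to\operatorname{Prob}\{e\in\mathcal C\}. \tag{3.1}$$

(iii) *Suppose that the problem is tame, and fix $\gamma>0$. For every $x_0\in\mathcal A\cap\mathbb B_\varepsilon$ outside a set of volume $o(\varepsilon^n)$, there is $\hat x\in\mathcal C$ such that $|\hat x-x_0|\le\gamma\varepsilon$ and*

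$$\frac{x_{2j}}{|x_{2j}|}-\frac{H^j(\hat x)}{|H^j(\hat x)|}\to0\qquad(j\to\infty).$$

We begin by localizing. The polynomial map $\Pi$ has rank $2r$ at $(0,w)$ whenever $w\in V$ and $\det DF(w)\ne0$. It therefore has rank $2r$ almost everywhere. So almost all of $\mathbb R^n$ is covered by countably many closed balls $U_0$ on a neighbourhood of which $\zeta\neq0$ and $(\Pi,L)$ is a diffeomorphism, for some linear $L:\mathbb R^n\to\mathbb R^{n-2r}$. It is enough to consider $x_0=\varepsilon e$ with $e$ in one such ball, and to show that the exceptional sets of $e$ have volume tending to zero.

On $\{u\ne0\}$ define the normalized map

$$T(u,w)=\sigma_{|u|/|F(u)|}\,\Phi(u,w).$$

It preserves $|u|$, commutes with $\sigma_\tau$ for $\tau>0$, and satisfies $\omega\circ T^j=\omega\circ\Phi^j$. Let $[\tau_1,\tau_2]$ be the range of $|\zeta|$ on $U_0$, and put

$$\mathcal D=\{(u,w):\ \tau_1\le|u|\le\tau_2,\ \omega\le R\}.$$

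We choose $R$ so large that $\Pi(U_0)\subset\mathcal D$, that $|Kq(\xi)|>R$ implies $|\xi|\ge R_0$, and that

$$\omega(a)\ge R-1\quad\Longrightarrow\quad\omega(T(a))\ge\omega(a)+3. \tag{3.2}$$

The last requirement can be met by (2.6). It shows that $\mathcal J_0=\mathcal J\cap\mathcal D$ consists of the points whose $T$-orbits stay in $\mathcal D$. Thus $\mathcal J_0$ is compact. We also fix a compact neighbourhood $\mathcal D'\subset\{u\ne0\}$ of $\mathcal D$ on which $\omega\le R+1$.

For small $\varepsilon$ we have $\eta(v_0)\le\eta_0$ for all $e\in U_0$. Put $\bar v_0=\varepsilon e$ and $\bar v_j=v_{2j}$ for $j\ge1$, and define

$$\varepsilon_j=|\zeta(\bar v_j)|,\qquad \xi_j=\bar v_j/\varepsilon_j,\qquad X_j=\sigma_{|\zeta(e)|}\Pi(\xi_j).$$

These are functions of $e$, and $X_0=\Pi(e)$. Let $U_j$ be the set of $e\in U_0$ such that $X_i\in\mathcal D$ for all $i<j$.

**Lemma 3.2.** *For small $\varepsilon$, we have $\bigcap_jU_j=\{e\in U_0:\varepsilon e\in\mathcal A\}$. On $U_{j+1}$, the supremum and the Lipschitz constant of*

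$$\Delta_j=X_{j+1}-T\circ X_j$$

*are at most $(C\sqrt\varepsilon)^{2^j}$, where $C$ is independent of $j$ and $\varepsilon$.*

**Proof.** We have $\bar v_{j+1}=\psi(\bar v_j)$, where $\psi=\phi^2\circ\chi$ for $j=0$ and $\psi=\phi^2$ otherwise. In both cases (2.3) gives $\psi(t\xi)=t^2\Psi(\xi,t)$, with $\Psi$ smooth and $\Psi(\xi,0)=H(\xi)$. Writing $\mathcal N=\Psi/|\zeta(\Psi)|$, we obtain

$$\xi_{j+1}=\mathcal N(\xi_j,\varepsilon_j),\qquad \varepsilon_{j+1}=\varepsilon_j^2\,|\zeta(\Psi(\xi_j,\varepsilon_j))|. \tag{3.3}$$

If $|\zeta(\xi)|=1$ and $|Kq(\xi)|\le R$, then $|\mathcal N(\xi,0)|=|\iota\Pi(\xi)|/|F(\zeta(\xi))|\le R_1-1$ for a constant $R_1$. Enlarge $R_1$ so that $|\xi_0|\le R_1$ on $U_0$. For small $t_0$, the maps in (3.3) are smooth near the compact set

$$\{(\xi,t):\ |\zeta(\xi)|=1,\ |\xi|\le R_1,\ 0\le t\le t_0\},$$

and on this set $|\mathcal N(\xi,t)-\mathcal N(\xi,0)|\le1$.

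By induction, on $U_j$ we have $|\xi_j|\le R_1$ and $\varepsilon_j\le(C\varepsilon)^{2^j}$, and $(\xi_j,\varepsilon_j)$ has Lipschitz constant at most $C^{j+1}$. The factor $\varepsilon_j^2$ in (3.3) improves the Lipschitz constant of $\varepsilon_{j+1}$ to $C^{j+2}(C\varepsilon)^{2^j}$. That of $\varepsilon_0$ is at most $C\varepsilon$. Now

$$\Delta_j=\sigma_{|\zeta(e)|}\big[\Pi\mathcal N(\xi_j,\varepsilon_j)-\Pi\mathcal N(\xi_j,0)\big]$$

is $\varepsilon_j$ times a smooth function of $(\xi_j,\varepsilon_j,|\zeta(e)|)$. The bounds on $\Delta_j$ follow.

If $e\in\bigcap U_j$, then $\rho(\bar v_j)=|\xi_j|\le R_1$ for all $j$. If instead some $X_j\notin\mathcal D$, then $j\ge1$ and $|Kq(\xi_j)|>R$, so $\rho(\bar v_j)\ge R_0$. The first assertion now follows from (2.4). ∎

Thus the method follows $T$ with doubly exponentially small errors. To absorb these errors into the starting point, we need to know that $DT^j$ is seldom singular to a comparable degree. For $j\ge1$ and $0<\delta<1$, let

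$$E_j(\delta)=\{b:\ b,T(b),\dots,T^{j-1}(b)\in\mathcal D',\ \ |\det DT^j(b)|<\delta^{2^j}\}.$$

**Lemma 3.3.** *If the problem is tame, then $\sum_{j\ge1}\operatorname{vol}E_j(\delta)\to0$ as $\delta\to0$.*

**Proof.** We have $\Phi^N=\sigma_{\tau(u)}T^N$, where $\tau(u)=|F^N(u)|/|u|$ is positive, analytic and homogeneous of degree $2^N-1$. Both Jacobians are block triangular, and Euler's identity gives $\det D\Phi^N=2^N\tau^{3r}\det DT^N$. Hence $\det DT^N$ vanishes to order at most $\mu-1$, where $\mu=2^N-1$.

If a function of one variable has $k$th derivative at least one in modulus on an interval, then the subset on which its modulus is below $t$ has length at most $C_kt^{1/k}$ (see [6]). We apply this on parallel lines in finitely many neighbourhoods, and obtain

$$\operatorname{vol}\{b\in\mathcal D':|\det DT^N(b)|<t\}\le Ct^{1/(\mu-1)}.$$

The map $T^N$ is semialgebraic, so the number of regular preimages of a point is bounded. For a Borel set $E\subset\mathcal D'$, the change of variables formula therefore gives

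$$\operatorname{vol}(\mathcal D'\cap T^{-N}E)\le C\inf_{t>0}\big(t^{1/(\mu-1)}+t^{-1}\operatorname{vol}E\big)\le C(\operatorname{vol}E)^{1/\mu}.$$

The analytic function $\det DT$ has bounded order of vanishing on $\mathcal D'$. So both estimates also hold for $T$ in place of $T^N$, with some positive exponents.

We iterate these estimates. The constants stay bounded because $\sum\mu^{-k}<\infty$. Thus the points $b$ with $b,\dots,T^i(b)\in\mathcal D'$ and $T^i(b)\in E$ have volume at most $C(\operatorname{vol}E)^{\alpha\mu^{-i/N}}$, where $C$ and $\alpha>0$ are independent of $i$.

If $b\in E_j(\delta)$, then $|\det DT(T^i(b))|<\delta^{2^j/j}$ for some $i<j$. Consequently, for some $\alpha'>0$,

$$\operatorname{vol}E_j(\delta)\le Cj\,\delta^{\alpha'\lambda^j/j},\qquad \lambda=2\mu^{-1/N}>1.$$

The lemma follows by dominated convergence. ∎

**Proof of Theorem 3.1.** Fix $e\in U_0\setminus\mathcal C$. Then $T^j(\Pi(e))\notin\mathcal D$ for some $j$. If $e\in U_{j+1}$ along a sequence $\varepsilon\to0$, Lemma 3.2 gives $X_j(e)\to T^j(\Pi(e))$. This is impossible because $\mathcal D$ is closed. So $\varepsilon e\notin\mathcal A$ for small $\varepsilon$, and (i) follows by dominated convergence.

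For (ii) and (iii), Fubini's theorem allows us to fix the value of $Le$ and use $a=\Pi(e)\in V\times V$ as the variable. We keep the names $U_j$, $X_j$ and $\Delta_j$ on this slice, so that $X_0$ is the identity. Put

$$\delta=\varepsilon^{1/120},\qquad \Lambda_j=\delta^{-2^{j+2}}.$$

For small $\varepsilon$, the supremum and the Lipschitz constant of $\Delta_j$ are at most $\Lambda_j^{-10}$ for all $j$.

*Correction of the starting point.* We construct Borel sets $U_j'\subset U_j$ and maps $h_j$ on $U_j'$ such that

$$T^jh_j=X_j,\qquad |T^ih_j-X_i|\le\sum_{k=i}^{j-1}\Lambda_k^{-7}\ \ (i\le j),\qquad \operatorname{Lip}(h_j-\mathrm{id})\le\sum_{k<j}2\Lambda_k^{-4}\le\tfrac12. \tag{3.4}$$

The last bound implies

$$\operatorname{vol}h_j^{-1}(E)\le4^r\operatorname{vol}E. \tag{3.5}$$

Start with $U_0'=U_0$ and $h_0=\mathrm{id}$. Given $h_j$, discard the points of $U_j'\cap U_{j+1}$ that $h_j$ sends into $E_{j+1}(\delta)$, and let $U_{j+1}'$ consist of the others.

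Let $a\in U'_{j+1}$, and write $b=h_j(a)$, $P=T^{j+1}$ and $\Lambda=\Lambda_j$. By (3.4), the points $b,\dots,T^j(b)$ are close to $\mathcal D$. The chain rule shows that, on a ball of radius $C^{-j-1}$ about $b$, the first and second derivatives of $T^i$, $i\le j+1$, are bounded by $C^{j+1}$. Also $|\det DP(b)|\ge\delta^{2^{j+1}}$. Hence, for small $\varepsilon$ independent of $j$, these derivatives are at most $\Lambda$ on the ball of radius $\Lambda^{-1}$, and $\|DP(b)^{-1}\|\le\Lambda$.

On the ball of radius $\Lambda^{-3}$ about $b$ we then have $\|DP(b)^{-1}DP-I\|\le\frac12$, and so

$$|b_1-b_2|\le2\Lambda\,|P(b_1)-P(b_2)|. \tag{3.6}$$

By the contraction principle, the equation

$$P(b+t)=P(b)+\Delta_j(a)=X_{j+1}(a)$$

has a unique solution with $b+t$ in this ball, and $|t|\le2\Lambda^{-9}\le\Lambda^{-8}$. We define $h_{j+1}(a)=b+t$. The first two parts of (3.4) follow.

For the third part, let $a'\in U'_{j+1}$ give $b'$ and $t'$. If $|a-a'|\ge\Lambda^{-4}$, then $|t-t'|\le2\Lambda^{-4}|a-a'|$. Otherwise $|b-b'|\le2|a-a'|<2\Lambda^{-4}$, and all the arguments of $P$ in the identity

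$$P(b+t)-P(b+t')=\Delta_j(a)-\Delta_j(a')+\big[P(b'+t')-P(b')-P(b+t')+P(b)\big]$$

lie in the ball. The bracket is at most $\Lambda|t'||b-b'|$ in norm. By (3.6),

$$|t-t'|\le2\Lambda(\Lambda^{-10}+2\Lambda^{-7})|a-a'|\le2\Lambda^{-4}|a-a'|.$$

This completes the induction. By (3.5) and Lemma 3.3, the total volume of the discarded points tends to zero with $\varepsilon$.

*Proof of* (ii). Let $\mathcal O_\varepsilon$ be the set of points outside $\mathcal J_0$ whose distance from $\mathcal J_0$ is at most $\sum_k\Lambda_k^{-7}$. Since $\mathcal J_0$ is compact, $\operatorname{vol}\mathcal O_\varepsilon\to0$.

Suppose that $a\in\mathcal J_0\cap U_0$ is never discarded and does not belong to $\bigcap U_j$. Then $a\in U_j'\setminus U_{j+1}$ for some $j$. By (3.4), the point $b=h_j(a)$ satisfies

$$\omega(T^j(b))>R,\qquad \omega(T^i(b))\le R+1\quad(i<j).$$

Thus $b\in\mathcal O_\varepsilon$. By (3.2), the first index at which $\omega(T^i(b))>R$ is $j-1$ or $j$. A given $b$ can therefore arise from at most two values of $j$. Summing (3.5) over $j$, we find that the points $a$ in question have volume at most $2\cdot4^r\operatorname{vol}\mathcal O_\varepsilon$. With Lemma 3.2 this proves the volume estimate in (ii). Together with (i), it shows that the indicator of $\varepsilon^{-1}\mathcal A$ tends to that of $\mathcal C$ in measure on bounded sets, which gives (3.1).

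*Proof of* (iii). If $a\in\bigcap U_j$ is never discarded, then $h_j(a)$ converges to a point $h(a)$. By (3.4),

$$|T^j(h(a))-X_j(a)|\le\sum_{k\ge j}\Lambda_k^{-7}\qquad(j\ge0).$$

Hence $h(a)\in\mathcal J$. For small $\varepsilon$ there is $\hat e$ with $\Pi(\hat e)=h(a)$ and $|\hat e-e|\le\gamma$. The vector $H^{j+1}(\hat e)$ is a positive multiple of $\iota(T^j(h(a)))$, and $\bar v_{j+1}$ is a positive multiple of $\iota(X_j)+O(\varepsilon_j)$. Since $|\iota|$ is bounded below on $\mathcal D'$ and $D\chi(0)=I$, we may take $\hat x=\varepsilon\hat e$. ∎

## 4. Tameness is generic

In this section all maps are extended to complex arguments. We use Theorem 5.1 of Fakhruddin [8]: if $\varphi$ is a dominant morphism of a complex projective variety to itself, and $\varphi^*\mathcal L\otimes\mathcal L^{-1}$ is ample for some line bundle $\mathcal L$, then the periodic points of $\varphi$ are Zariski dense.

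**Lemma 4.1.** *A nondegenerate problem is tame if $\det DF\ne0$ at every nonzero complex periodic point of $F$, and $\det\partial_wG\ne0$ at every nonzero complex periodic point of $\Phi$.*

**Proof.** The map $F$ acts on the projective space of $V_{\mathbb C}$. Since $\Phi^{-1}(0)=\{0\}$, the map $\Phi$ acts on the weighted projective space obtained from $V_{\mathbb C}^2\setminus\{0\}$ by dividing out the scalings $\sigma_\tau$. In each case the induced morphism $\varphi$ is finite, and $\varphi^*\mathcal L=\mathcal L^2$ for an ample $\mathcal L$. Let $\Sigma$ be the zero set of $\det DF$ or of $\det\partial_wG$ respectively. A periodic point of $\varphi$ lifts, after scaling, to a periodic point of $F$ or $\Phi$. So $\Sigma$ contains no periodic point.

We claim that orbit segments of length $N$ visit $\Sigma$ only $o(N)$ times, uniformly in the initial point. The argument is of a known kind; see Gignac [10]. If the claim fails, a weak limit of orbit averages is an invariant probability measure $\nu$ with $\nu(\Sigma)>0$, because $\Sigma$ is closed. Choose an irreducible subvariety $X\subset\Sigma$ of least dimension with $\nu(X)>0$. By Poincaré recurrence, $\nu(X\cap\varphi^{-p}X)>0$ for some $p\ge1$. Minimality gives $\varphi^p(X)\subset X$, and finiteness gives equality. By Fakhruddin's theorem $X$ contains a periodic point, which is a contradiction.

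It follows that a $\Phi$-orbit of length $N$ in $\{u\ne0\}$ meets the zeros of $J=\det D\Phi=\det DF\cdot\det\partial_wG$ only $o(N)$ times. The local multiplicity of $\Phi$ is one where $J\neq0$, and is everywhere at most its degree $4^r$. Multiplicities multiply under composition. So the multiplicity of $\Phi^i$, $i\le N$, is at most $2^{o(N)}$ uniformly on $\{u\ne0\}$.

A finite holomorphic germ $P$ of multiplicity $k$ at $a$ satisfies $|P(b)-P(a)|\ge C^{-1}|b-a|^k$. It therefore maps a ball of small radius $t$ over a ball of radius $C^{-1}t^k$. Hence the order of $J\circ P$ at $a$ is at most $k\deg J$. Thus $\det D\Phi^N=\prod_{i<N}J\circ\Phi^i$ has order at most $N\,2^{o(N)}\deg J$, which is below $2^N-2$ for large $N$. ∎

Split $\Gamma$ into blocks $\Gamma_{yy}$, $\Gamma_{yz}$ and $\Gamma_{zz}$. The block $\Gamma_{yy}$ can be varied without changing the other data. Indeed, for a quadratic map $\Theta$ on $\mathbb R^m$, make the replacement

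$$c\ \longrightarrow\ c+\Theta[c]. \tag{4.1}$$

Near $0$ this preserves the feasible set and the null spaces of $A^{\rm T}$, so we keep the same $Z$ and $B$. Steps from feasible points do not change. Hence $K$, $S$, $\Gamma_{zz}$ and $\Gamma_{yz}$ are unchanged, while $\Theta$ is added to $\Gamma_{yy}$.

**Theorem 4.2.** *Fix $K\ne0$. For almost every $\Gamma_{zz}$ the problem is nondegenerate and, whatever the values of $\Gamma_{yz}$ and $S$, it is tame for almost every $\Gamma_{yy}$.*

**Proof.** The linear map $\Gamma_{zz}\mapsto F$ is onto the space of quadratic maps of $V$, and the degenerate maps form a hypersurface. Among the other maps, those with a critical point of period $p$ in projective space form a Zariski closed set. We show that this set is proper. For $r=1$ it is empty.

For $r\ge2$ we use Ueda's symmetric products [17]. Identify $\mathbb P^{r-1}$ with the unordered $(r-1)$-tuples of points of $\mathbb P^1$, and apply $t\mapsto(1-2/t)^2$ to each entry. This defines a quadratic morphism. The critical points $2$ and $0$ of the scalar map are not periodic, since $2\mapsto0\mapsto\infty\mapsto1\mapsto1$. The entries of a periodic tuple are periodic. So none is critical, and distinct entries have distinct images. The morphism is therefore locally injective, and hence noncritical, at every periodic tuple.

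The real points of a proper complex algebraic subset form a null set. Taking the union over $p$, we obtain the first hypothesis of Lemma 4.1 for almost every $\Gamma_{zz}$. This also gives the second hypothesis at points with $u=0$, where $G=F(w)$.

Fix such a $\Gamma_{zz}$, together with $\Gamma_{yz}$, $S$ and a period $p$. The complex $\Gamma_{yy}$ for which the second hypothesis fails at period $p$ form a Zariski closed set, because weighted projective space is complete. It remains to find one $\Gamma_{yy}$ outside this set.

There are finitely many $u\ne0$ with $F^p(u)=u$, and $Q(u)\ne0$ for each. Choose a linear form $l$ that vanishes at none of these $Q(u)$. Choose $b$ such that $-Kb$ is a regular value of $F$, and take $\Gamma_{yy}[y]=t^2l(y)^2b$ with $t$ large. On a periodic orbit with $u\ne0$, (2.6) gives

$$w_{i+1}=F(w_i)+t^2l(Q(u_i))^2Kb+O(|w_i|+1),$$

where the constants are independent of $t$. Considering the largest $|w_i|$ shows that every $w_i$ is $O(t)$. Therefore

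$$F(w_i/t)=-l(Q(u_i))^2Kb+O(1/t).$$

Nonzero multiples of regular values of $F$ are regular values. Hence $\partial_wG(u_i,w_i)=t\,[DF(w_i/t)+O(1/t)]$ is nonsingular for large $t$. ∎

## 5. One constraint or one degree of freedom

Suppose that $K=u_0\ell^{\rm T}$ has rank one, as it does whenever $K\neq0$ and $m=1$ or $d=1$. Nondegeneracy means $\ell^{\rm T}Q(u_0)\ne0$. We scale the two factors so that $\ell^{\rm T}Q(u_0)=1$, and define

$$v_*=(Q(u_0),\,S(u_0)-u_0),\qquad \beta=\ell^{\rm T}\Gamma(v_*,(0,u_0)),\qquad \kappa=\ell^{\rm T}\Gamma[v_*]+\beta-\beta^2, \tag{5.1}$$

$$t(v)=\beta+\frac{\ell^{\rm T}q(v)}{(\ell^{\rm T}y)^2}. \tag{5.2}$$

**Theorem 5.1.** *Let the problem be nondegenerate with $\operatorname{rank}K=1$, and let the random vector $e$ have a density.*

(i) *If $\kappa>\frac14$, every starting point near the solution gives Q-order greater than one.*

(ii) *If $\kappa<-2$, then $\operatorname{Prob}\{\varepsilon e\in\mathcal A\}\to0$.*

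(iii) *If $-2\le\kappa\le\frac14$, then*

$$\operatorname{Prob}\{\varepsilon e\in\mathcal A\}\to\operatorname{Prob}\Big\{|t(e)|\le\tfrac12+\sqrt{\tfrac14-\kappa}\Big\}.$$

*This limit lies strictly between $0$ and $1$ if the density is positive near the origin.*

**Proof.** For $(u,w)=(\theta_1u_0,\theta_2u_0)$, formula (2.6) gives

$$F=\theta_1^2u_0,\qquad G=(\theta_2^2+2\beta\theta_1^2\theta_2+\ell^{\rm T}\Gamma[v_*]\theta_1^4)\,u_0.$$

In the coordinates $\theta_1$ and $t=\beta+\theta_2/\theta_1^2$, the map $\Phi$ is therefore

$$(\theta_1,t)\mapsto(\theta_1^2,\ t^2+\kappa). \tag{5.3}$$

The $t$-coordinate of $\Pi(v)$ is (5.2). So $v\in\mathcal C$ exactly when $t(v)$ has a bounded orbit under $t\mapsto t^2+\kappa$. The set of real $t$ with bounded orbits is well known [13]. It is a Cantor set of measure zero for $\kappa<-2$. For $-2\le\kappa\le\frac14$ it is $[-t_+,t_+]$, where $t_+=\frac12+\sqrt{\frac14-\kappa}$.

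(i) Suppose that the iterates alternate. After renumbering, $\rho(v_{2j})$ is bounded, and hence so is $t_j=t(v_{2j})$. But (2.3) and (5.3) give

$$t_{j+1}=t_j^2+\kappa+o(1)\ge t_j+\kappa-\tfrac14+o(1),$$

which is a contradiction. The assertion follows from Theorem 2.2.

(ii) The rational function (5.2) is not constant, so $\mathcal C$ is a null set. We apply Theorem 3.1(i).

(iii) By (5.3), $\det D\Phi^2$ is a nonvanishing multiple of $t(t^2+\kappa)$ on $\{u\neq0\}$. If $\kappa\ne0$, its zeros are simple. The problem is then tame, and (3.1) applies.

If $\kappa=0$, Lemma 3.2 shows that the $t$-coordinates of the $X_j$ satisfy $t_{j+1}=t_j^2+O(\sqrt\varepsilon)$ as long as $e\in U_{j+1}$. If $|t(e)|<1$ and $\varepsilon$ is small, induction gives $|t_j|\le\max(|t(e)|,\frac12)$ and $X_j\in\mathcal J_0$ for all $j$. Thus $\varepsilon e\in\mathcal A$. Since $\{|t|=1\}$ is a null set, Theorem 3.1(i) now gives the stated limit.

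Finally, on the line $v=(Q(u_0),S(u_0)+\theta u_0)$ we have $t(v)=(\theta+\beta)^2+\kappa$. As $\kappa<t_+$, both open cones $\{|t|<t_+\}$ and $\{|t|>t_+\}$ are nonempty. ∎

The interval $[-2,\frac14]$ is the intersection of the Mandelbrot set with the real axis.

*Yuan's example.* The problem in [18, Section 2] has $n=2$, $K=1$ and $\Gamma[(y,z)]=2y^2-yz+z^2$. One step takes $x=(\theta^2,\theta)$, where $c=2\theta^2+O(\theta^3)$, to $(\theta^2,\theta^2)$. Comparison with (2.2) gives $S(z)=-z^2$. Hence

$$v_*=(1,-2),\qquad \beta=-\tfrac52,\qquad \kappa=-\tfrac34,\qquad t(v)=\Big(\frac zy-\frac32\Big)^2-\frac34 .$$

Here $t_+=\frac32$, so $\mathcal C=\{0\le z/y\le3\}$. This sector occupies $\frac5{12}$ of any square $[-\varepsilon,\varepsilon]^2$. In the limit, the expected number of alternating runs among 25 is therefore about $10.4$. Yuan counted 11 with $\varepsilon=0.05$. The prediction is only asymptotic: his more distant point $(0.1,0.2)$ lies in the sector but gave Q-superlinear convergence.

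Every orbit of $t\mapsto t^2-\frac34$ in $(-\frac32,\frac32)$ tends to the fixed point $-\frac12$, and the slope $z/y$ of $H(v)$ is $t(v)+\frac32$. By Theorem 3.1(iii), the even iterates become tangent to the line $z=y$ for all but a vanishing proportion of the alternating starting points. This explains the drift towards that line reported in [18].

*Quadratics on a sphere.* Let $f$ be quadratic, let $c(x)=x^{(1)}+\frac12|x|^2$, where $x^{(1)}$ is the first component, and let $B$ be the current reduced Hessian with least squares multipliers. Suppose that $K\ne0$. The problem is then nondegenerate.

On the sphere, as a function of $z$, the objective has cubic term $\frac12|z|^2z^{\rm T}MK$. From a feasible point, the change in $z$ agrees with Newton's step for this function up to $O(|z|^3)$. Hence

$$S(z)=\tfrac12|z|^2K+(z^{\rm T}MK)M^{-1}z.$$

The normalization is $\ell|u_0|^2=2$, so

$$\beta=\tfrac12\ell^2(u_0^{\rm T}Mu_0)(u_0^{\rm T}M^{-1}u_0)\ge2.$$

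The Cauchy–Schwarz inequality gives $\ell\,\Gamma[v_*]\ge\beta^2$, and so $\kappa\ge2$. For this class the method is Q-superlinear from every nearby starting point, although the cross term does not vanish.

## 6. Remarks

The limit (3.1) can be zero or close to one in every dimension. It depends on how the constraints are written, and a replacement of the form (4.1) makes it vanish for any nondegenerate problem.

**Proposition 6.1.** *Let the problem be nondegenerate, and let $-Kb$ be a regular value of $F$, as it is for almost every $b\in\mathbb R^m$. Replace $c$ by $c+\tau|c|^2b$, keeping $Z$ and $B$. If $\tau$ is sufficiently large, then $\operatorname{vol}(\mathcal A\cap\mathbb B_\varepsilon)=o(\varepsilon^n)$.*

**Proof.** On a bounded $T$-orbit with $|u_j|=1$ we have

$$|F(u_j)|^2w_{j+1}=F(w_j)+\tau|Q(u_j)|^2Kb+O(|w_j|+1),$$

where the last term is affine in $w_j$ and independent of $\tau$. Taking suprema gives $w_j=O(\sqrt\tau)$. Hence $w_j$ lies in one of at most $2^r$ balls of radius $C$, centred at the points $\sqrt\tau\,|Q(u_j)|\bar w$ with $F(\bar w)=-Kb$. Each $DF(\bar w)$ is nonsingular, so on each ball the map $w_j\mapsto w_{j+1}$ expands distances by at least $C^{-1}\sqrt\tau$.

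For a fixed initial $u$, the section of $\mathcal J$ is therefore covered by $2^{r(j+1)}$ sets of diameter $O((C/\sqrt\tau)^j)$. For large $\tau$ it is a null set. Then $\mathcal J$ and $\mathcal C$ are null sets, and Theorem 3.1(i) applies. ∎

Yuan [18] expected that a modified example would make the error grow on alternate iterations, whatever norm is chosen. The next result confirms this for each prescribed norm. No single problem can serve for all norms, because $\phi$ is a local contraction in the norm $|y|+\alpha|z|$ when $\alpha$ is small.

**Proposition 6.2.** *Let $1\le m<n$, a norm $\|\cdot\|$, a number $\gamma\in(0,1)$ and a random vector $e$ with a density be given. There is a nondegenerate problem with $B\equiv M$ for which, when $\varepsilon$ is small and $x_0=\varepsilon e$, the inequalities*

$$\|x_{2j+1}\|\ge\gamma^{-1}\|x_{2j}\|>0\qquad(j\ge0)$$

*hold with probability at least $1-\gamma$. The same is true for all problems with sufficiently close $K$, $\Gamma$ and $S$.*

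**Proof.** Choose $K_0$ of full rank and a quadratic map $Q_0$ such that $K_0Q_0$ has no nontrivial complex zero in the range of $K_0$. Put $K=\tau K_0$ and $\Gamma[(y,z)]=\tau^{-1}Q_0(z+Ky)$, and take

$$c(x)=[I\;\,0]x+\Gamma[x],\qquad f(x)=\tfrac12|z|^2-z^{\rm T}Kc(x),\qquad B\equiv I.$$

This problem has the stated $K$ and $\Gamma$. At feasible points $p=-ZZ^{\rm T}(0,z)$, whose last $d$ components are $-z+O(|z|^3)$. So $S=0$ and $H(v)=(\tau^{-1}Q_0(Ky),\,K_0Q_0(z))$.

If $\rho(v)\le2\alpha$, then $\rho(H(v))\le C(\tau^{-1}+\alpha^2)$, with $C$ independent of $\alpha$ and $\tau$. For small $\alpha$ and then large $\tau$, this is at most $\alpha/2$. By continuity, $\phi^2$ preserves $\{\rho\le\alpha\}$ near $0$, for this problem and for nearby data. On that set $|\phi(v)|\ge|v|/(2\alpha)$. Choose $\alpha$ small enough to give the required growth in $\|\cdot\|$, and then $\tau$ so large that $\rho(e)<\alpha/2$ with probability exceeding $1-\gamma$. ∎

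Theorems 2.2, 3.1, 4.2 and 5.1 use only smoothness and the form of (2.2). They therefore apply, under the same hypotheses, to any smooth fixed-point iteration whose Jacobian at the fixed point is nonzero and has square zero. One takes $z$ along the kernel of the Jacobian and defines $\Gamma[(y,z)]=q(y,z+Ky)$.

Two questions remain open for $r\ge2$. We have no closed formula for the measure of $\mathcal C$. And for nondegenerate problems that are not tame, we have proved only the upper bound of Theorem 3.1(i).
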